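# Distribution-Preserving Differential Privacy on Convex Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise added for privacy pushes a statistic outside the set of values it can take. Projecting it back piles probability on the boundary. Resampling from the posterior removes the pile-up, but can double the mean squared error. Cormode, Kulkarni and Srivastava showed that distortions of this kind can be removed cheaply for a single count. We study the question in every dimension $d$, and require the mechanism to reproduce a target distribution exactly.

For the uniform target on any compact convex range, and any spherically symmetric noise with a positive density, the cost is zero. There is a post-processing that turns uniform inputs into uniform outputs and never increases the Euclidean distance from the release to any feasible point. For $d\ge2$, spherical symmetry is necessary for this to hold on all convex ranges. A version for Laplace and geometric noise covers counts tied by pairwise constraints. For every log-concave target, isotropic Gaussian noise can be post-processed to preserve the target with no increase in mean squared error, averaged over the target. The corresponding factor is at most $1.2$ for independent Laplace noise and $1+\sqrt2/d$ for Euclidean Laplace noise. Without log-concavity, a factor approaching 2 can be forced.

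## I. Introduction

The usual way to release a vector of statistics under differential privacy [2] is to add noise. The true vector typically lies in a known convex set: counts are nonnegative, a histogram has a given total, a table has given margins. Later analysis expects the release to lie in this set too, and the way it is returned there shapes what the analyst sees.

Cormode, Kulkarni and Srivastava [1] examined this for one count. They found that loss-minimizing mechanisms overreport some values (*spikes*) and never report others (*gaps*). The truncated geometric mechanism [3], for instance, puts heavy mass on the two ends of the range. The exponential mechanism avoids this, but gives up a factor of two in the privacy parameter. They constructed a well-behaved mechanism whose error probability is larger than optimal by a factor of only about $1+1/n$, for counts up to $n$.

In this paper we ask whether spikes and gaps can be removed at no cost from many statistics at once. We use a strong form of the requirement: if the input follows a public target distribution, the output must follow it too. The general method known for this, posterior resampling, loses a factor of up to 2 in mean squared error. We show that convexity removes all or most of that loss.

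**• No loss for uniform targets.** Take any compact convex range and any spherically symmetric noise with a positive density. A post-processing preserves the uniform distribution, and its Euclidean error is at most that of the raw release for *every input and every outcome of the noise* (Theorem 2). This is the guarantee for which projection is normally chosen. On a polytope the method is simple: guess an input from the posterior, and shoot a billiard ball from the guess towards the release. It also handles Laplace and geometric noise on counts with pairwise constraints (Theorems 1 and 3). For $d\geq 2$, only spherically symmetric noise has the property on all convex ranges (Theorem 4).

**• No loss on average for log-concave targets.** With isotropic Gaussian noise, any log-concave target can be preserved without increasing the mean squared error under that target (Theorem 5). Under pure privacy the factor is at most $1.2$ for independent Laplace noise, and at most $1+\sqrt2/d$ for Euclidean Laplace noise. For unrestricted targets, the factor 2 is optimal even with Gaussian noise (Theorem 6).

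**• Little loss from constraining neighboring outputs.** The closing section of [1] proposes imposing the privacy inequality on outputs as well as inputs. On every convex body, with the Euclidean metric, we achieve this with mean squared error within a factor $1+1/(d+1)$ of the Euclidean Laplace mechanism (Theorem 7).

**Outline.** Section II gives the model and prior work. Sections III and IV treat uniform and log-concave targets, and Section V treats neighboring outputs. The two impossibility proofs are in the Appendix.

## II. Preliminaries

### A. Model and Definitions

The true answer is a point $x$ in a public range $K\subseteq\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm. A *convex body* is a compact convex set with nonempty interior. The uniform distribution on a compact convex set is taken within its affine hull.

**Definition 1 (Private mechanism).** A mechanism assigns an output distribution $\Pr[\,\cdot\mid x]$ to each $x\in K$. It is *$\varepsilon$-private* for a norm $\|\cdot\|$ if
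$$\Pr[E\mid x]\le e^{\varepsilon\|x-x'\|}\Pr[E\mid x']$$
for all $x,x'\in K$ and all events $E$.

This gives $\varepsilon$-differential privacy for any query of sensitivity 1 in that norm.

**Definition 2 (Additive mechanism, remap).** An additive mechanism releases $z=x+\xi$, where the noise $\xi$ is independent of $x$. A *remap* is a randomized map from $z$ to a new output $y$, with no access to $x$.

A remap retains every differential privacy guarantee of the release, whether pure, approximate or Rényi. We consider four kinds of noise in particular:

- Gaussian noise $N(0,\sigma^2I)$;
- *Euclidean Laplace* noise, with density proportional to $e^{-\varepsilon|v|}$, which is $\varepsilon$-private for the Euclidean norm [5] and has $\mathbb E|\xi|^2=d(d+1)/\varepsilon^2$;
- *independent Laplace* noise, with density proportional to $e^{-\varepsilon\|v\|_1}$;
- *geometric* noise on $\mathbb Z^d$, with mass proportional to $e^{-\varepsilon\|v\|_1}$.

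The first two are *spherically symmetric*, meaning invariant under all orthogonal maps.

**Definition 3 (Preserving a target).** A mechanism *preserves* a distribution $\mu$ if its output has law $\mu$ whenever its input does. We say the same of a remap when this holds for the additive mechanism followed by the remap.

Although this condition concerns a random input, it controls spikes and gaps at every input.

**Lemma 1.** If an $\varepsilon$-private mechanism preserves $\mu$, then for every $x$ and $E$,
$$\frac{\mu(E)}{\int e^{\varepsilon\|x-x'\|}\,d\mu(x')}\le\Pr[E\mid x]\le\frac{\mu(E)}{\int e^{-\varepsilon\|x-x'\|}\,d\mu(x')}.$$

*Proof.* Apply Definition 1, in each direction, to the integrand in $\mu(E)=\int\Pr[E\mid x']\,d\mu(x')$. ∎

**Utility of a remap.** Our benchmark is the error $\xi$ of the raw release. For average error, let $X\sim\mu$, $Z=X+\xi$ and $m(Z)=\mathbb E[X\mid Z]$. The output $Y$ of any remap is independent of $X$ given $Z$, so
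$$\mathbb E|Y-X|^2=\mathbb E|X-m(Z)|^2+\mathbb E|Y-m(Z)|^2.\tag{1}$$

### B. Prior Work and Existing Mechanisms

The closest work in privacy is [1], together with that of Kohli and Laskowski [4], who impose Definition 3 on mechanisms for a count. In higher dimensions the following approaches are available.

**Moving to the nearest point: projection.** Projection onto a convex range never increases Euclidean error, and is the standard way to restore consistency [6]. It sends every infeasible release to the boundary. The resulting bias is studied in [7].

**Renormalizing: the exponential mechanism.** Restricting the noise density to the range [8] makes the normalizing constant depend on the input. This can double the privacy parameter, and in general it does not preserve the uniform distribution.

**Reflecting: folded noise.** On an interval, symmetric noise can be folded back at the endpoints [9]. This preserves the uniform distribution and never increases the error. The argument depends on the mirror images of the range tiling space, which holds for very few convex sets.

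**Drawing a fresh input: posterior resampling.** A sample from the law of $X$ given $Z$ has law $\mu$. Its mean squared error is $2\mathbb E|X-m(Z)|^2\le2\mathbb E|\xi|^2$. Blau and Michaeli [10] give this factor in their work on the perception–distortion tradeoff. Freirich, Michaeli and Meir [11] use (1) to show that the best preserving remap is an optimal transport of $m(Z)$ to $\mu$. Our Theorem 5 bounds the cost of that transport in terms of the noise.

**Tools from other areas.** Motzkin and Schoenberg [12] used reflections to approach all points of a polyhedron at once. Billiard and Hamiltonian flows are established sampling methods [13], [15]. Lemmas 2 and 3 are classical facts behind these methods, proved here in the form we need. Lemma 4 is an energy computation of the kind used in continuous-time optimization [16], [17]. Our contribution is to start these flows from a posterior sample and compare the endpoint with the unknown true input. Section V rests on the Li–Yau inequality [18]. Brownian motion run for a fixed time has been used to obtain Rényi privacy [19]; a random time will give us pure privacy.

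## III. Mechanism Design for Uniform Targets

### A. The Billiard Remap

For a unit vector $n$, let $R_nv=v-2\langle n,v\rangle n$.

**Lemma 2.** Suppose $\langle n,x\rangle\le c\le\langle n,a\rangle$, and let $a'$ be the mirror image of $a$ in the hyperplane $\langle n,\cdot\rangle=c$. Then $\|a'-x\|\le\|a-x\|$ for every norm invariant under $R_n$.

*Proof.* We have $a'-x=(a-x)-2(\langle n,a\rangle-c)n$, where $0\le\langle n,a\rangle-c\le\langle n,a-x\rangle$. So $a'-x$ lies on the segment from $a-x$ to $R_n(a-x)$. Both ends have norm $\|a-x\|$. ∎

Let $K$ be a polytope with nonempty interior. A *billiard path* starts at an interior point $x_0$ with velocity $v_0$ and moves in a straight line. When it hits a facet with outward unit normal $n$, its velocity $v$ is replaced by $R_nv$. We run it until time 1, and write $(x_t,v_t)$ for its state.

Call $(x_0,v_0)$ *regular* if the path has finitely many hits before time 1, each in the relative interior of a facet. Call a noise law or a norm *compatible* with $K$ if it is invariant under $R_n$ for every facet normal $n$.

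**Lemma 3.**

1. For each $v$, the pair $(x_0,v)$ is regular for almost every $x_0\in K$. For each $z$, so is the pair $(x_0,z-x_0)$.
2. If $x_0$ is uniform on $K$, and $v_0$ is independent of it with a compatible law $\nu$, then $x_1$ is uniform on $K$.

*Proof.* We first show that hits in the relative interiors of facets cannot accumulate (compare [14]). Suppose they accumulate in finite time at a point $x^*$. Eventually the path hits only facets that it hits infinitely often, and these all contain $x^*$.

Fix an interior point $o$. The normals of these facets satisfy $\langle n,x^*-o\rangle\ge c$ for some $c>0$. A hit that changes the velocity by $\Delta v$ therefore lowers $\langle v,x^*-o\rangle$ by at least $c|\Delta v|$. The speed is constant, so $\sum|\Delta v|<\infty$ and the velocity converges. Since $|\Delta v|=2\langle n,v\rangle$, the limit is orthogonal to the span $W$ of these normals. But their reflections preserve the length of the component of $v$ in $W$. That component is thus eventually zero, which contradicts $\langle n,v\rangle>0$ at a hit.

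For a finite sequence $I$ of facets, let $g_I$ be the composition of the reflections in their hyperplanes, and let $A_I$ be its linear part. After hitting exactly the sequence $I$, the state is
$$x_t=g_I(x_0+tv_0),\qquad v_t=A_Iv_0.\tag{2}$$
So a pair can fail to be regular only if $x_0+tv_0\in g_I^{-1}(F)$ for some $t<1$, some $I$, and some face $F$ of dimension at most $d-2$. If $v_0=v$, this places $x_0$ in $g_I^{-1}(F)+\mathbb Rv$. If $v_0=z-x_0$, it places $x_0$ in the affine hull of $g_I^{-1}(F)$ and $z$. These are countably many null sets, which proves part 1.

For part 2, consider the map $(x_0,v_0)\mapsto(x_1,v_1)$ on regular pairs, with $v_1$ the arriving velocity. It is injective, because a path can be retraced. On the pairs with a given sequence $I$, it is the map (2) at $t=1$. That map is a shear followed by $g_I\times A_I$, so it preserves $\mathrm{Lebesgue}\otimes\nu$. Summing over $I$, the image measure is the restriction of $\mathrm{Unif}(K)\otimes\nu$ to the image set. It has total mass 1, so it equals $\mathrm{Unif}(K)\otimes\nu$. ∎

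A billiard started at the true input would preserve the uniform distribution. It would not be a post-processing of $x+\xi$, so it would inherit no privacy guarantee. We start from a guess instead.

**Definition 4 (Billiard remap).** Let the noise have a positive density $f$. Given $z$:

1. Draw $\tilde x\in K$ with density proportional to $f(z-\tilde x)$.
2. Run the billiard path from $\tilde x$ with velocity $z-\tilde x$.
3. Output its position $y$ at time 1.

By Lemma 3, this is well defined with probability 1 for every $z$. If $z$ is already in $K$, then $y=z$.

**Theorem 1.** Let $K$ be a polytope with nonempty interior, and let the noise be compatible with $K$ and have a positive density. The billiard remap takes values in $K$ and preserves the uniform distribution. Moreover, for every $z$ and every compatible norm, its output satisfies
$$\|y-x\|\le\|z-x\|\qquad\text{for all }x\in K.\tag{3}$$

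*Proof.* Let $X$ be uniform and $Z=X+\xi$. The guess $\tilde X$ is drawn from the law of $X$ given $Z$. Hence $(\tilde X,Z-\tilde X)$ has the same law as $(X,\xi)$, and the output is uniform by Lemma 3.

For (3), follow the *aim point*
$$a_t=x_t+(1-t)v_t,$$
which is where the ball would finish if it met no further wall. It starts at $z$, ends at $y$, and is constant between hits. At a hit on the facet $\langle n,\cdot\rangle=c$, the incoming velocity has $\langle n,v_t\rangle>0$, so $\langle n,a_t\rangle\ge c$. The hit replaces $a_t$ by its mirror image in the hyperplane of that facet. Every $x\in K$ has $\langle n,x\rangle\le c$, so by Lemma 2 no hit increases $\|a_t-x\|$. ∎

Since (3) holds for every feasible point, it holds for the true input, however poor the guess was. In particular, an approximate sampler in step 1 affects neither privacy nor (3). A sampling error of $\delta$ in total variation changes the output law by at most $\delta$.

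Spherically symmetric noise is compatible with every polytope, and this gives our first main result.

**Theorem 2.** Let $K$ be any nonempty compact convex set, and let the noise be spherically symmetric with a positive density. There is a remap into $K$ that preserves the uniform distribution and satisfies $|y-x|\le|z-x|$ for all $z$ and all $x\in K$.

*Proof.* First project $z$ onto the affine hull of $K$. This increases no distance to a point of $K$, and the projected noise is again spherically symmetric with a positive density. So we may assume that $K$ is a convex body.

Take polytopes $K_j$ decreasing to $K$. Let $(Z_j,Y_j)$ be the release and its billiard remap for a uniform input on $K_j$. The laws of $Z_j$ and $Y_j$ converge to those of $X+\xi$ and $X$, where $X$ is uniform on $K$. The joint laws are therefore tight, and a subsequence converges weakly to the law of a pair $(Z,Y)$ with these marginals.

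By Theorem 1, each joint law is carried by the closed set
$$\{(z,y):|y-x|\le|z-x|\text{ for all }x\in K\},$$
so the limit is too. Take the remap to be the conditional law of $Y$ given $Z=z$. On the null set of $z$ for which this violates a requirement, use projection onto $K$. ∎

Theorem 2 covers Gaussian and Euclidean Laplace noise on real-valued histograms with a given total, on tables with given margins, and on correlation matrices.

### B. Count Data

Independent Laplace noise and all $\ell_p$ norms are invariant under permutations and sign changes of the coordinates. They are therefore compatible with any polytope whose facet normals are proportional to $\pm e_i$ or $\pm e_i\pm e_j$. This includes counts ordered by an arbitrary partial order, as happens when some counted predicates imply others.

There is also an integer version. Let $K$ have nonempty interior and be defined by bounds $-\frac12\le x_i\le n_i+\frac12$ and any collection of constraints $\pm x_i\pm x_j\le c$ with $i\ne j$. All $n_i$ and $c$ are integers. Write $[u]$ for the integer vector nearest to $u$, and let $\mu_K$ be the law of $[U]$ for $U$ uniform on $K$. It gives equal weight to all feasible integer vectors that satisfy the pairwise constraints strictly, and a smaller positive weight to the other feasible integer vectors.

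**Theorem 3.** For such a $K$ and geometric noise, there is a remap into $K\cap\mathbb Z^d$ that preserves $\mu_K$ and satisfies $\|y-x\|_p\le\|z-x\|_p$ for all $z\in\mathbb Z^d$, $x\in K$ and $1\le p\le\infty$.

*Proof.* Given $z$, draw $\tilde u\in K$ with density proportional to $\Pr[\xi=z-[\tilde u]]$. Run the billiard from $\tilde u$ with velocity $z-[\tilde u]$, and output $y=[x_1]$. If the input is $[U]$, the starting pair has the law of $(U,\xi)$. By Lemma 3, $x_1$ is uniform, so $y$ has law $\mu_K$.

Each wall reflection maps $\mathbb Z^d$ onto itself and is an $\ell_\infty$ isometry. Almost surely, then, every aim point is at $\ell_\infty$ distance less than $\frac12$ from an integer vector, and the reflections commute with rounding.

If such a point lies in a closed half-space bounded by a wall, so does its rounding. For the half-integer walls this is immediate. For the others, rounding changes $\pm x_i\pm x_j$ by less than 1, and $c$ is an integer.

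It follows that $y\in K$. It also follows that the rounded aim point goes from $z$ to $y$ by reflections to which Lemma 2 applies. ∎

**Example 1.** For $d=1$ this is the folded geometric mechanism. Take the range $\{0,1,2\}$ and $e^{-\varepsilon}=0.9$, as in [1]. On a uniform input, truncation reports the value 1 with probability about $0.05$. Folding reports it with probability $1/3$.

### C. Limitations

Convexity is necessary for the Euclidean guarantee. Suppose $z=\sum_i\lambda_ix_i$ is a convex combination of feasible points. Then
$$\sum_i\lambda_i|y-x_i|^2=|y-z|^2+\sum_i\lambda_i|z-x_i|^2,$$
so the guarantee forces $y=z$, and $z$ must be feasible. The symmetry assumption is necessary too.

**Theorem 4.** Let $d\ge2$ and let the noise have a positive density. The conclusion of Theorem 2 holds for every convex body if and only if the noise is spherically symmetric.

The proof of necessity is in the Appendix.

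## IV. Mechanism Design for Log-Concave Targets

A density is *log-concave* if it has the form $e^{-V}$ with $V$ convex, possibly taking the value $+\infty$. We also allow such densities on an affine subspace. Examples are Gaussians, uniform distributions on convex sets, and Dirichlet distributions with parameters at least 1.

We now replace the walls by a force. The aim point is no longer monotone on each path, but the excess is a combination of values of $V$ whose coefficients sum to zero.

**Lemma 4.** Let $V$ be smooth and convex with bounded Hessian, and let $s>0$. Let $\dot x_t=v_t$ and $\dot v_t=-s\nabla V(x_t)$. Then for every $x\in\mathbb R^d$,
$$|x_1-x|^2\le|x_0+v_0-x|^2+s\Big(V(x)+2V(x_0)-6\int_0^1(1-t)V(x_t)\,dt\Big).\tag{4}$$

*Proof.* The aim point $a_t=x_t+(1-t)v_t$ satisfies $\dot a_t=-s(1-t)\nabla V(x_t)$. By convexity,
$$\begin{aligned}\frac{d}{dt}|a_t-x|^2&=-2s(1-t)\big\langle\nabla V(x_t),\,x_t-x+(1-t)v_t\big\rangle\\&\le2s(1-t)\big(V(x)-V(x_t)\big)-2s(1-t)^2\frac{d}{dt}V(x_t).\end{aligned}$$
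Integrate over $[0,1]$, using
$$\int_0^1(1-t)^2\frac{d}{dt}V(x_t)\,dt=-V(x_0)+2\int_0^1(1-t)V(x_t)\,dt.\qquad∎$$

This flow preserves volume and the energy $V(x)+|v|^2/(2s)$. If $\mu$ has density $e^{-V}$, it therefore preserves $\mu\otimes N(0,sI)$. We will also use the following published bound [20]: if $X$ has a log-concave density $e^{-V}$ on $\mathbb R^d$, then
$$\operatorname{Var}V(X)\le d.\tag{5}$$

Below, $\Gamma$ denotes a standard Gaussian vector in $\mathbb R^d$.

**Theorem 5.** Let $\mu$ be any log-concave distribution on $\mathbb R^d$, and let $X\sim\mu$. There is a remap of $X+\xi$ that preserves $\mu$ and has $\mathbb E|Y-X|^2\le B$, in each of the following cases.

1. If $\xi\sim N(0,\sigma^2I)$, then $B=\mathbb E|\xi|^2$.
2. If $\xi=\sqrt S\,\Gamma$, where $S>0$ is independent of $\Gamma$ and has finite variance, then $B=\mathbb E|\xi|^2+\sqrt{d\operatorname{Var}S}$.
3. If $\xi$ has finite second moment and can be coupled with $\Gamma$ so that $\rho=\mathbb E\langle\xi,\Gamma\rangle/\sqrt{d\,\mathbb E|\xi|^2}$ is positive, then $B=\big(1+\sqrt{1-\rho^2}\big)\mathbb E|\xi|^2$.

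*Proof.* In each case we attach to $\xi$ a pair $(S,G)$ such that $G$ has law $N(0,SI)$ given $S$. The triple $(\xi,S,G)$ is independent of $X$. In cases 1 and 2, take $G=\xi$, with $S=\sigma^2$ in case 1. In case 3, take $G=\sigma\Gamma$ and $S=\sigma^2$, where $\sigma=\mathbb E\langle\xi,\Gamma\rangle/d$. Put $r=\xi-G$.

*The remap for a smooth target.* Suppose first that $\mu$ has density $e^{-V}$, with $V$ as in Lemma 4. Given $z$, draw $(\tilde X,\tilde\xi,\tilde S,\tilde G)$ from the law of $(X,\xi,S,G)$ given $X+\xi=z$. Run the flow with $s=\tilde S$ from $(x_0,v_0)=(\tilde X,\tilde G)$, and output $Y=x_1$.

The sampled tuple has the same law as the original one. So, given $\tilde S$, the flow starts in its invariant distribution. Each $x_t$ thus has law $\mu$ and is independent of $\tilde S$. In particular, $Y\sim\mu$.

*The error.* Apply (4) with $x=X$, the true input, and take expectations. We have $\tilde X+\tilde G-X=\xi-\tilde r$, where $\tilde r=\tilde\xi-\tilde G$. The terms in $V(x_0)$ and $V(x_t)$ contribute $(2-3)\,\mathbb ES\;\mathbb EV(X)$. Hence, by (5),
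$$\mathbb E|Y-X|^2\le\mathbb E|\xi-\tilde r|^2+\operatorname{Cov}\big(\tilde S,V(X)\big)\le\mathbb E|\xi-\tilde r|^2+\sqrt{d\operatorname{Var}S}.$$
This settles cases 1 and 2, where $r=0$.

In case 3, $S$ is constant. Work in the Hilbert space $L^2$ of random vectors, and let $P$ be conditional expectation given $Z$. Since $\xi$ and $\tilde r$ are independent given $Z$, we have $\langle\xi,\tilde r\rangle_{L^2}=\langle P\xi,r\rangle_{L^2}$. The choice of $\sigma$ makes $r$ orthogonal to $G$, so
$$\langle\xi,r\rangle_{L^2}=\|r\|_{L^2}^2=(1-\rho^2)\|\xi\|_{L^2}^2.$$
Since $I-2P$ is an isometry,
$$\|\xi-\tilde r\|_{L^2}^2=\|\xi\|_{L^2}^2+\langle(I-2P)\xi,r\rangle_{L^2}\le\|\xi\|_{L^2}^2+\|\xi\|_{L^2}\|r\|_{L^2}=B.$$

*A general target.* Let $\mu_\eta=\mu*N(0,\eta^2I)$. Convolution preserves log-concavity, and the potential of $\mu_\eta$ is smooth with Hessian at most $\eta^{-2}I$.

Given $z$, add fresh noise $N(0,\eta^2I)$, and regard the result as the release of an input with law $\mu_\eta$. Applying the remap above gives $Y_\eta\sim\mu_\eta$ with $\mathbb E|Y_\eta-X|^2\le(\sqrt B+\eta\sqrt d)^2$. Write $W_2$ for the quadratic Wasserstein distance. By (1),
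$$\mathbb E|X-m(Z)|^2+W_2^2\big(\operatorname{law}(m(Z)),\mu_\eta\big)\le(\sqrt B+\eta\sqrt d)^2.$$
Let $\eta\to0$, using $W_2(\mu_\eta,\mu)\le\eta\sqrt d$. Finally, take the remap that draws $Y$ given $m(Z)$ from an optimal coupling with $\mu$. By (1), its error is at most $B$. ∎

**Corollary 1.** For every log-concave target there is a preserving remap with $\mathbb E|Y-X|^2\le C\,\mathbb E|\xi|^2$, where $C=1+\sqrt2/d$ for Euclidean Laplace noise and $C=1.2$ for independent Laplace noise.

*Proof.* Euclidean Laplace noise is $\sqrt S\,\Gamma$, where $S$ has the gamma law with shape $(d+1)/2$ and rate $\varepsilon^2/2$. Indeed, the density of this mixture is proportional to
$$\int_0^\infty s^{-1/2}e^{-\varepsilon^2s/2-|v|^2/(2s)}\,ds=\frac{\sqrt{2\pi}}{\varepsilon}e^{-\varepsilon|v|}.$$
Here $\operatorname{Var}S=2(d+1)/\varepsilon^4$, so case 2 gives the factor $1+\sqrt{2/(d(d+1))}\le1+\sqrt2/d$.

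For independent Laplace noise, rescale so that $\varepsilon=1$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Couple the coordinates by $\xi_i=-\operatorname{sign}(\Gamma_i)\log\big(2\bar\Phi(|\Gamma_i|)\big)$. Gaussian integration by parts gives
$$\mathbb E\,\xi_i\Gamma_i=2\int_0^\infty\frac{\phi(t)^2}{\bar\Phi(t)}\,dt,$$
which evaluates numerically to $1.388$, to three decimals. As $\mathbb E\xi_i^2=2$, we get $\rho^2>0.96$, and case 3 applies. ∎

**Limitations.** Without an assumption on the target, the factor 2 of posterior resampling cannot be improved.

**Theorem 6.** For every $\eta>0$ there are a dimension $d$ and a finitely supported $\mu$ on $\mathbb R^d$ such that, for $\xi\sim N(0,I)$, every remap preserving $\mu$ has $\mathbb E|Y-X|^2\ge(2-\eta)\,\mathbb E|\xi|^2$.

The proof is in the Appendix.

## V. Constraining Neighboring Outputs

Suppose a mechanism has output density $k(x,y)$ on input $x$, and that $k(x,y)=k(y,x)$. Then it preserves the uniform distribution. If it is private, it also satisfies the privacy inequality between outputs, as proposed in [1]. We obtain such a mechanism by stopping reflected Brownian motion at a random time.

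We use the Li–Yau inequality [18, Theorem 1.1]. On a convex body in $\mathbb R^d$ with smooth boundary, every positive solution of $\partial_tp=\Delta p$ with Neumann boundary conditions satisfies, for $t>0$,
$$\frac{|\nabla p|^2}{p}\le\partial_tp+\frac{d}{2t}\,p.\tag{6}$$

**Theorem 7.** For every convex body $K\subset\mathbb R^d$ and every $\varepsilon>0$, there is a mechanism with a symmetric density $k$ on $K\times K$ that is $\varepsilon$-private for the Euclidean norm. Its mean squared error on every input is at most $d(d+2)/\varepsilon^2$.

*Proof.* Suppose first that $K$ has smooth boundary, and let $p_t(x,y)$ be its Neumann heat kernel. Let $w$ be the probability density on $(0,\infty)$ proportional to $t^{d/2}e^{-\varepsilon^2t}$, and set
$$k(x,y)=\int_0^\infty w(t)\,p_t(x,y)\,dt.$$
This is symmetric and integrates to 1 in each variable.

Fix $y$. For $a>0$, put $k_a(x)=\int_a^\infty w\,p_t(x,y)\,dt$. Multiply (6) by $w$ and integrate by parts in $t$. The boundary term vanishes at infinity and is nonpositive at $a$. Hence
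$$\int_a^\infty w\,\frac{|\nabla p_t|^2}{p_t}\,dt\le\int_a^\infty\Big(-w'+\frac{d}{2t}\,w\Big)p_t\,dt=\varepsilon^2k_a.$$
By Cauchy–Schwarz, $|\nabla k_a|^2\le\varepsilon^2k_a^2$. Integrating $\nabla\log k_a$ along segments and letting $a\to0$ proves privacy.

For the error, Green's formula and convexity give
$$\frac{\partial}{\partial t}\int_K|y-x|^2p_t(x,y)\,dy=2d-2\int_{\partial K}\langle y-x,n(y)\rangle\,p_t(x,y)\le2d.$$
So the mean squared error is at most $2d\int_0^\infty t\,w(t)\,dt=d(d+2)/\varepsilon^2$.

For general $K$, take smooth convex bodies $K_j$ decreasing to $K$. The logarithms of their kernels are $\varepsilon$-Lipschitz in each variable. They are uniformly bounded, since the kernels integrate to 1. By Arzelà–Ascoli, a subsequence converges uniformly on $K\times K$. Because $\operatorname{vol}(K_j\setminus K)\to0$, the limit is a mechanism with all the stated properties. ∎

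## VI. Concluding Remarks

The table compares each preserving mechanism with the raw additive release. In the last row, the benchmark is the Euclidean Laplace mechanism.

| Method | Noise | Target | Error factor, at most |
|---|---|---|---|
| Posterior resampling | any | any | 2, mean square under the target |
| Theorem 2 | spherical, positive density | uniform on a compact convex set | 1, Euclidean, every outcome |
| Theorem 3 | geometric | $\mu_K$, pairwise constraints | 1, all $\ell_p$, every outcome |
| Theorem 5 | isotropic Gaussian | log-concave | 1, mean square under the target |
| Corollary 1 | Euclidean Laplace | log-concave | $1+\sqrt2/d$, mean square under the target |
| Corollary 1 | independent Laplace | log-concave | 1.2, mean square under the target |
| Theorem 7 | reflected diffusion | uniform on a convex body | $1+1/(d+1)$, mean square, every input |

Our guarantees concern the norm of the whole error vector, and do not bound each coordinate separately. We have not imposed the fairness or monotonicity conditions of [1]. The remap for polytopes is explicit, but the general statements use limits or optimal transport, and we claim no running times. The main question left open is whether the factor 1 in Theorem 5 holds for every additive noise and every log-concave target.

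## Appendix

**Proof of Theorem 4.** Sufficiency is Theorem 2. For necessity, fix $a>0$, and put $g(x)=e^{-a|x|^2}$ and $h(x)=\mathbb E\,g(x+\xi)$.

Let $C$ be a convex circular cone with apex 0, and let $K$ be its intersection with the ball of radius $R$ about 0. Since $0\in K$, the remap has $|Y|\le|Z|$. For a uniform input, $\mathbb Eg(Z)\le\mathbb Eg(Y)$ says that $\int_Kh\le\int_Kg$. Letting $R\to\infty$ gives $\int_Ch\le\int_Cg$.

By Lebesgue differentiation on the sphere, the angular density $\int_0^\infty h(r\theta)r^{d-1}dr$ is almost everywhere at most that of $g$, which is constant. Since $h$ and $g$ have the same total integral, the two angular densities are equal. So for every homogeneous harmonic polynomial $H$ of degree $\ell\ge1$,
$$\int h(x)\,H(x)\,|x|^{-\ell}\,dx=0.\tag{7}$$

Now $|x|^{-\ell}$ is a constant multiple of $\int_0^\infty b^{\ell/2-1}e^{-b|x|^2}db$. Completing the square and using the mean value property of $H$ gives
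$$\int H(x)\,e^{-b|x|^2-a|x+\xi|^2}dx=\Big(\frac{\pi}{a+b}\Big)^{d/2}\Big(\frac{-a}{a+b}\Big)^{\ell}H(\xi)\,e^{-\frac{ab}{a+b}|\xi|^2}.$$
With the substitution $u=ab/(a+b)$, equation (7) becomes
$$\int_0^a(a-u)^{(\ell+d)/2-1}q(u)\,du=0,\qquad\text{where } q(u)=u^{\ell/2-1}\,\mathbb E\big[H(\xi)e^{-u|\xi|^2}\big].$$
Because $H(x)|x|^{-\ell}$ is bounded, the exchanges of integrals are valid and $q\in L^1(0,\infty)$.

This convolution vanishes for every $a>0$. Taking Laplace transforms shows that $q=0$. Uniqueness of the Laplace transform, now in the variable $|\xi|^2$, gives $\mathbb E[H(\xi)\mid|\xi|]=0$ almost surely. Spherical harmonics span a dense subspace of the continuous functions on the sphere. Hence the direction of $\xi$ is uniform given its length. ∎

**Proof of Theorem 6.** We use a random code with rate just above the capacity of the Gaussian channel. Fix a small $\gamma>0$ and then a large $T$. Put
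$$c=\frac{T}{1+T},\qquad D=1-\gamma,\qquad M=\big\lceil((1+\gamma)(1+T))^{d/2}\big\rceil.$$
Draw $C_1,\dots,C_M$ independently from $N(0,TI)$, let $\mu$ be uniform on these points, and let $X=C_J$ for a uniform index $J$. Probabilities below include the choice of the points, and limits are as $d\to\infty$. Let $m$ be the mean of $X$ given $Z$ and the points. The vector $A=X-cZ$ has law $N(0,cI)$ and is independent of $Z$.

*The posterior mean is close to $cZ$.* Let $f$ and $p$ be the densities of $N(0,I)$ and $N(0,(1+T)I)$. Given the points, $Z$ has density $q(z)=M^{-1}\sum_jf(z-C_j)$. So the event $E=\{q(Z)>p(Z)/d\}$ has probability at least $1-1/d$.

Draw $\tilde J$ from the posterior of $J$, and put $\tilde A=C_{\tilde J}-cZ$. On $E$, the posterior weight of an index $j$ is at most $d\,f(Z-C_j)/(Mp(Z))$. For $j=J$ this tends to 0 in probability, since $f(\xi)/p(Z)=(1+T)^{d/2}e^{o(d)}$ in probability.

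The other points are independent of $(X,Z)$. Weighting the law of any one of them by $f(Z-C_j)/p(Z)$ turns it into $N(cZ,cI)$. So, with $A'$ an independent copy of $A$,
$$\Pr\big[E,\ \tilde J\ne J,\ |\langle A,\tilde A\rangle|>d^{3/4}\big]\le d\,\Pr\big[|\langle A,A'\rangle|>d^{3/4}\big]\to0.$$
Thus $\langle A,\tilde A\rangle/d\to0$ in probability. This ratio is bounded in $L^2$, because $\tilde A$ has the same law as $A$. It follows that
$$\mathbb E|m-cZ|^2=\mathbb E\langle A,\tilde A\rangle=o(d),\qquad\mathbb E|X-m|^2=cd-o(d).$$

*No support point is close to $cZ$.* For a fixed $w$, Markov's inequality applied to $e^{-|C_j-w|^2/(2D)}$ gives
$$\Pr\big[|C_j-w|^2\le Dd\big]\le\Big(\frac{eD}{T+D}\Big)^{d/2}e^{-|w|^2/(2(T+D))}.$$
Take $w=cZ$, for which $|w|^2/d\to cT$ in probability. The union bound over $j\ne J$ is $(\beta+o(1))^{d/2}$, where
$$\beta=(1+\gamma)\,D\,\frac{1+T}{T+D}\,e^{1-cT/(T+D)}.$$
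As $T\to\infty$, $\beta$ tends to $1-\gamma^2$. Choose $T$ so that $\beta<1$ and $c>D$. The remaining point satisfies $|C_J-cZ|^2/d\to c$. So, with probability tending to 1, all $M$ points are at squared distance at least $Dd$ from $cZ$.

Combining the two steps,
$$\mathbb E|X-m|^2+\mathbb E\min_j|C_j-m|^2\ge(c+D-o(1))\,d.$$
Some choice of the points attains at least this average. A remap preserving $\mu$ outputs one of the points, so by (1) its mean squared error is at least $(2-2\gamma-o(1))d$. Take $\gamma<\eta/2$ and $d$ large. ∎
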